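# Bayesian Robustness When the Adversary Knows Only the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the clean posterior can be recovered from $n$ Huber-contaminated observations when the parameter is drawn from the prior $\mathcal N(0,I_d/m)$, and the outlier distribution is arbitrary but fixed before that draw. We prove a lower bound for general smooth likelihoods and match it for Gaussian mean estimation and linear regression. When $m\gg d$, $\sqrt{d/n}\ll\epsilon\ll d/m$ and $n$ is polynomial in $d$, the optimal squared Wasserstein error is, up to logarithmic factors,
$$\min_{k\ge0}\ (m/d)^k\,\big(\epsilon^2d^{-k}+d/n\big).$$
For $m=d^\alpha$ with $1<\alpha<2$, this decreases along a staircase with overall rate $n^{-(2-\alpha)}$. The familiar contamination bias persists only when the prior is worth about $d^2$ observations or more.

## 1 Introduction

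Huber's contamination model [2] lets a fraction $\epsilon$ of the data come from an arbitrary distribution $Q$. Bhatia, Ma, Dragan, Bartlett and Jordan [1] made it the basis of a finite-sample Bayesian theory. Their target is the *clean posterior* $p^*$, which conditions on the uncorrupted observations alone. Their sampler, Rob-ULA, reaches squared Wasserstein error $\tilde O(\epsilon)$ for mean estimation and linear regression. Pointing to frequentist results, they remark that such a bias is in general unavoidable, however large the sample.

The frequentist lower bounds choose $Q$ as a function of the true parameter $\theta$. A Bayesian model, however, states what is known about $\theta$ before the data arrive. If whoever produces the outliers knows no more than the prior, then $Q$ is independent of $\theta$. How far can the guarantee of [1] then be improved?

Let the prior be $\mathcal N(0,I_d/m)$, so that $m$ is its worth in observations. Informally, we show that the optimal squared error is
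$$\rho:=\min_{k=0,1,2,\dots}\rho_k,\qquad \rho_k:=\Big(\frac md\Big)^k\Big(\frac{\epsilon^2}{d^k}+\frac dn\Big).\tag{1}$$
The term $\rho_0=\epsilon^2+d/n$ is the classical minimax rate. To read (1), put $N=n\epsilon^2/d$ and take $d\le m\le d^2$. Then, for every integer $k\ge0$,
$$\rho\asymp\begin{cases}\epsilon^2\,(m/d^2)^k,& d^k\le N\le d^k\,(m/d),\\[2pt] (m/d)^{k+1}\,d/n,& d^k\,(m/d)\le N\le d^{k+1}.\end{cases}$$
Ranges of $n$ in which more data are useless alternate with ranges in which the error falls like $1/n$. If $m=d^\alpha$, then $\rho\ge\epsilon^2N^{-(2-\alpha)}$, with equality up to a factor of two whenever $N$ is a power of $d$.

So the classical bias can be beaten by any polynomial factor when $\alpha<2$. Yet for $\alpha>1$, an adversary who never sees $\theta$ forces a rate polynomially slower than the parametric one.

The reason is as follows. The moment tensor of order $k+1$ carries a signal $\theta^{\otimes(k+1)}$, whose sensitivity to $\theta$ is $(d/m)^{k/2}$. The adversary can perturb this tensor by about $\epsilon$. It does not know where to aim, so only a fraction $d^{-k/2}$ of the perturbation matters. Higher moments therefore have less bias and more variance.

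Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 proves the main theorem, Section 5 applies it to the two models of [1], and Section 6 lists what remains open.

## 2 Related Work

### 2.1 Robust statistical procedures

When $Q$ may depend on $\theta$, the minimax squared error is $\epsilon^2+d/n$ for the Gaussian mean [3] and for regression [4]. Efficient high-dimensional estimators originate in [5, 6]. The closest Bayesian work after [1] is that of Chen, Ding, Majid and McKelvie [7], who robustly estimate posterior means in both models. Their adversary sees the data, so the $\epsilon^2$ term remains.

Smaller bias is known under restrictions on the form of the outliers. Examples are oblivious noise in the responses [8], small overlap with the model [9], and a specified prior on the contamination [10]. We place no restriction on the form of $Q$. The rate (1) appears to be new.

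### 2.2 Adversaries with limited knowledge

Canonne, Hopkins, Li, Liu and Narayanan [11] study mean testing against adversaries who know the distribution but not the samples. They observe that filtering can destroy the independence between outliers and clean data, and they preserve it by sample splitting. We face the analogous problem for independence from $\theta$, which splitting does not provide. Our filter uses the exponential mechanism [12], and its analysis uses the Gaussian-shift argument from PAC-Bayes margin bounds [13].

Adversaries who do not know the message are classical in coding theory [14, 15], and Proposition 6 adapts the symmetrization attack from that literature. Outliers that cancel low-order moments appear in [16], where the adversary knows the hidden direction. Our lower bound instead covers those moments with noise, and applies the van Trees method [17]. Estimation from Hermite moment tensors is standard; see [18].

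## 3 Background

### 3.1 Problem setup

Let $\{P_\theta:\theta\in\mathbb R^d\}$ be a model, let $\pi=\mathcal N(0,I_d/m)$, and put $r=\sqrt{d/m}$. An adversary who knows the model, the prior and the procedure chooses $Q$. Then $\theta\sim\pi$ is drawn. Each of $z_1,\dots,z_n$ independently comes from $P_\theta$ with probability $1-\epsilon$, and from $Q$ otherwise.

Let $\mathcal D_c$ and $\mathcal D_a$ be the unobserved sets of clean and outlying indices. Let $p^*$ be the posterior given $(z_i)_{i\in\mathcal D_c}$, and let $\mu^*$ be its mean. Define
$$\mathcal R=\inf_{\hat p}\sup_Q\mathbb E\,W_2^2(\hat p,p^*),\qquad \mathcal R_{\rm est}=\inf_{\hat\theta}\sup_Q\mathbb E\|\hat\theta-\theta\|^2,\qquad \mathcal V=\mathbb E\|\mu^*-\theta\|^2 .$$
The infima are over all procedures, possibly randomized. The clean posterior variance $\mathcal V$ does not depend on $Q$, and is $O(d/n)$ in our examples.

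**Lemma 1.** $\mathcal R_{\rm est}-\mathcal V\le\mathcal R\le\mathcal R_{\rm est}$.

*Proof.* Given the data and $\mathcal D_c$, the law of $\theta$ is $p^*$. Hence
$$\mathbb E\|\hat\theta-\theta\|^2=\mathbb E\,W_2^2(\delta_{\hat\theta},p^*)=\mathbb E\|\hat\theta-\mu^*\|^2+\mathcal V .$$
Also, $W_2(\hat p,p^*)$ is at least the distance between the two means. ∎

Throughout, we fix an integer $K\ge3$ and constants $r_0\in(0,1]$ and $\kappa\ge1$. We assume
$$n\le d^K,\qquad \sqrt{d/n}\le\epsilon\le1/2,\qquad r\le r_0/2,\tag{2}$$
and that $d$ is sufficiently large. Constants $c,C$ depend only on $K,r_0,\kappa$. We write $A\lesssim B$ for $A\le B\log^Cn$.

### 3.2 Tensors and moment inequalities

For a tensor $A$, $\|A\|$ is the Frobenius norm and $A[v_1,\dots,v_s]$ is the contraction of its first $s$ indices. We write $\|\cdot\|_q$ for $L^q$ norms. We use the following standard facts, where $q\ge2$.

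* **(F1)** A polynomial $Y$ of degree $p$ in Gaussian variables satisfies $\|Y\|_q\le q^{p/2}\|Y\|_2$ [19].
* **(F2)** Independent centred variables satisfy $\|\sum_iY_i\|_q\le2\sqrt q\,(\sum_i\|Y_i\|_q^2)^{1/2}$, by symmetrization and Khintchine's inequality.
* **(F3)** With $q=10\log n$, a random vector $Y$ satisfies $\|Y\|\le e(\sum_l\|Y_l\|_q^2)^{1/2}$ with probability at least $1-n^{-10}$, by Minkowski's and Markov's inequalities.
* **(F4)** Let $Y_i$ be independent centred symmetric $d\times d$ matrices with $\|Y_i\|_{\rm op}\le R$ and $\|\sum_i\mathbb EY_i^2\|_{\rm op}\le v$. Then $\mathbb P(\|\sum_iY_i\|_{\rm op}\ge t)\le2d\exp(-t^2/(2v+2Rt/3))$ [20].

Split the coordinates into $K$ blocks, each of size at least $\lfloor d/K\rfloor$. Let $v^{(l)}$ be the vector $v$ with its entries outside block $l$ set to zero. Put $u=\theta/\|\theta\|$. By chi-squared concentration, with probability at least $1-e^{-cd}$,
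$$r/2\le\|\theta\|\le2r,\qquad \|u^{(l)}\|^2\ge1/(2K)\quad\text{for all }l.\tag{3}$$

## 4 The Optimal Rate

### 4.1 Outlier truncation

The upper bound needs statistics that estimate the tensor powers of $\theta$.

**Assumption 1** (Moment features). For $1\le j\le K$ there is a statistic $F_j(z)$, with values in the symmetric tensors of order $j$, such that for all $\|\theta\|\le r_0$, all tensors $A$ and all $q\ge2$,
$$\mathbb E_\theta F_j=\theta^{\otimes j},\qquad \|\langle A,F_j\rangle\|_{L^q(P_\theta)}\le q^\kappa\|A\| .$$

We must bound the outliers' contribution to these statistics while keeping it independent of $\theta$. A filter that examines the clean data could lose this independence through its choice of which outliers to keep.

Put $\lambda=e(10\log n)^\kappa$. Let $\nu$ be the law of the following random subset $\tau$ of the sample space, which we call a *test*. Choose $j$ uniformly from $\{0,\dots,K\}$.

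* If $j\ge1$, draw a tensor $G$ of order $j$ with independent $\mathcal N(0,d^{-j})$ entries. Let $\tau=\{z:|\langle G,F_j(z)\rangle|\ge\lambda\|G\|\}$.
* If $j=0$, draw $g\sim\mathcal N(0,I_d/d)$. Let $\tau=\{z:|g^\top F_2(z)g|\ge\lambda\|g\|^2\}$.

For $S\subseteq[n]$, let $c_S(\tau)=|\{i\in S:z_i\in\tau\}|$ and $\Gamma(S)=\int e^{c_S}\,d\nu$.

> **Algorithm 1: Gibbs truncation.**
> 1. Let $S$ consist of the input indices with $\|F_j(z_i)\|\le\lambda d^{j/2}$ for all $j\le K$.
> 2. Repeat $4n$ times: draw $\tau$ from $e^{c_S}\,d\nu/\Gamma(S)$, and delete from $S$ every $i$ with $z_i\in\tau$.
> 3. Return $S$.

**Lemma 2** (Truncation that ignores the clean data). *Let Assumption 1 hold. Fix $\theta$ with $\|\theta\|\le r_0$, the set $\mathcal D_a$ and the outliers. Let $S$ be the output of Algorithm 1 on all the data, and $O$ its output on the outliers alone. The two runs can be coupled, conditionally on the data, so that with probability at least $1-n^{-7}$ we have $S=\mathcal D_c\cup O$ and*
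$$\Big\|\sum_{i\in O}F_j(z_i)\Big\|\lesssim|\mathcal D_a|+\sqrt{nd^j}\quad(j\le K),\qquad \Big\|\sum_{i\in O}F_2(z_i)\Big\|_{\rm op}\lesssim|\mathcal D_a|+d .$$

**Remark.** The algorithm does not identify the outliers. It nevertheless reproduces a computation performed on them alone, whose output $O$ is exactly independent of $\theta$. The proof is in Appendix A.

### 4.2 Risk analysis

The lower bound needs only smoothness. Write $L_\theta=dP_\theta/dP_0$, and let $\nabla^j$ denote derivatives in $\theta$.

**Assumption 2** (Smooth likelihood). The ratio $L_\theta(z)$ is positive and smooth in $\theta$. For all $\theta$ and $i$, the score $\partial_i\log L_\theta$ has mean zero and variance at most $\kappa$ under $P_\theta$. For $\|\theta\|\le r_0$, $1\le j\le K$, unit vectors $v_1,\dots,v_j$ and $q\ge2$, the following hold under $P_0$:
$$\|L_\theta^{-1}\|_2\le\kappa,\qquad \|\nabla^jL_\theta[v_1,\dots,v_j]\|_4\le\kappa,$$
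$$\mathbb E_0\nabla^jL_0=0,\qquad \big\|\,\|\nabla^jL_0\|\,\big\|_q\le q^\kappa d^{j/2}.$$

**Theorem 3** (Main result). *Assume (2), and let $\rho$ be given by (1).*

*(a) Under Assumption 2,*
$$\mathcal R+\mathcal V\ \gtrsim\ \min\{r^2,\rho\}.$$
*This holds even if $Q$ is required to satisfy $1/2\le dQ/dP_0\le3/2$.*

*(b) Under Assumption 1, there is a constant $C_0$ such that $\mathcal R\lesssim\rho$ in each of the following cases:*

* *(i) $\epsilon\le r^2/\log^{C_0}n$;*
* *(ii) $\epsilon\le r/\log^{C_0}n$, $\ m\le d^{3/2}$ and $n\ge d^3/\epsilon^2$.*

**Remarks.** Ignoring the data gives risk $r^2$. Up to logarithms, case (i) is therefore the entire range in which the $\tilde O(\epsilon)$ guarantee of [1] improves on ignoring the data. The condition on $\epsilon$ in case (ii) is sharp up to logarithms, by Proposition 6. Part (a) places no limit on computation, and it applies also to every stronger adversary, including that of [1].

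### Proof of Theorem 3(a)

Let $k\ge0$ be the least integer with $\epsilon^2d^{-k}\le d/n$. Then $k\le K-1$, and
$$\frac{nr^{2k}}{d}\le\frac2{\rho_k},\qquad \frac{(dr^2)^j}{\epsilon^2}\le\frac2{\rho_j}\quad(0\le j<k).\tag{4}$$

**The adversary.** Let $\Xi=(\Xi_1,\dots,\Xi_k)$ be independent of $\theta$, where $\Xi_j$ is a tensor of order $j$ and all entries are independent standard Gaussians. With $\sigma=1/(\lambda\log n)$, put
$$W(z)=\sigma\sum_{j=1}^kd^{-j/2}\langle\Xi_j,\nabla^jL_0(z)\rangle .$$
Fix a $C^1$ function $\psi$ with $|\psi|\le1/4$, $0\le\psi'\le1$, and $\psi(t)=t$ for $|t|\le1/8$. Let $Q$ have $P_0$-density
$$q_\Xi=1+\psi(W)-\mathbb E_0\psi(W)\in[1/2,3/2].$$
The worst-case risk is at least the average risk over $\Xi$.

Outside a set of $z$ of $P_0$-measure at most $Kn^{-10}$, we have $\|\nabla^jL_0(z)\|\le\lambda d^{j/2}$ for all $j\le k$. For such $z$, the variable $W(z)$ is a centred Gaussian with variance at most $K/\log^2n$. Therefore
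$$\mathbb E_\Xi\,P_0(|W|>1/8)\le Cn^{-10}.\tag{5}$$

**An information inequality.** Given $(\theta,\Xi)$, each observation has $P_0$-density $f=(1-\epsilon)L_\theta+\epsilon q_\Xi$. Let $\Phi$ be the joint density of $(\theta,\Xi,z_1,\dots,z_n)$. Fix a coordinate $i$ and a bounded measurable function $h(\theta)$ with values in the space of $\Xi$. Put
$$D=\partial_{\theta_i}+\langle h(\theta),\nabla_\Xi\rangle .$$

Let $\hat\theta$ have finite risk. By conditioning on its random seed, we may assume it is deterministic. Every partial derivative of $\log\Phi$ in $(\theta,\Xi)$ is square integrable, because $f\ge(1-\epsilon)L_\theta$ and $f\ge\epsilon/2$. Integrating by parts one coordinate at a time gives
$$\mathbb E[(\hat\theta_i-\theta_i)\,D\log\Phi]=1.$$
The $\Xi$-derivatives contribute zero, since neither $h$ nor $\hat\theta_i-\theta_i$ depends on $\Xi$. Moreover,
$$D\log\Phi=-m\theta_i-\langle h,\Xi\rangle+\sum_{l=1}^n\frac{Df}{f}(z_l).$$
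These $n+2$ terms are orthogonal, because $\mathbb E[\Xi\mid\theta]=0$ and $\mathbb E_0Df=0$. By Cauchy–Schwarz,
$$\frac1{\mathbb E(\hat\theta_i-\theta_i)^2}\le m+\mathbb E\|h\|^2+n\,\mathbb E_{\theta,\Xi}\,\mathbb E_0\frac{(Df)^2}{f}.\tag{6}$$

**The direction.** We move $\Xi$ so as to cancel the first $k$ Taylor terms of $\partial_iL_\theta$. Set $h=0$ when $\|\theta\|>2r$. Otherwise, let its $j$th component be
$$h_j(\theta)=-\frac{1-\epsilon}{\epsilon}\cdot\frac{d^{j/2}}{\sigma\,(j-1)!}\;e_i\otimes\theta^{\otimes(j-1)} .$$
By (4),
$$\mathbb E\|h\|^2\le \frac{Cd}{\sigma^2}\sum_{j<k}\frac{(dr^2)^j}{\epsilon^2}\lesssim\frac d\rho.\tag{7}$$

Suppose $\|\theta\|\le2r$, and put
$$g=\sum_{j=1}^k\frac{\nabla^jL_0[e_i,\theta,\dots,\theta]}{(j-1)!},\qquad \chi=1-\psi'(W).$$
The derivative of $W$ along $h$ is $-\frac{1-\epsilon}{\epsilon}g$, and $\mathbb E_0g=0$. Hence
$$Df=(1-\epsilon)\big[(\partial_iL_\theta-g)+(\chi g-\mathbb E_0\chi g)\big].$$
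Taylor's formula with integral remainder gives $\|\partial_iL_\theta-g\|_4\le\kappa(2r)^k$. Also $\|g\|_4\le e\kappa$ and $0\le\chi\le\mathbf 1\{|W|>1/8\}$. Using the two lower bounds on $f$, and then Cauchy–Schwarz,
$$\mathbb E_0\frac{(Df)^2}f\le2\,\mathbb E_0\frac{(\partial_iL_\theta-g)^2}{L_\theta}+\frac4\epsilon\,\mathbb E_0(\chi g)^2\le Cr^{2k}+\frac C\epsilon\,P_0(|W|>1/8)^{1/2}.$$

If $\|\theta\|>2r$, which has probability at most $e^{-cd}$, the left side is at most $\kappa$. By (5) and (2), the last term of (6) is thus at most $Cnr^{2k}+1$.

Now (4) and (7) show that the right side of (6) is $\lesssim d/r^2+d/\rho$. Summing the resulting lower bounds over $i$ gives $\mathcal R_{\rm est}\gtrsim\min\{r^2,\rho\}$. Lemma 1, whose proof applies to any class of distributions $Q$, completes the argument. ∎

### Proof of Theorem 3(b)

Now let $k$ be a minimizer in (1), and put $\beta_j=\epsilon+\sqrt{d^j/n}$. If $k\ge1$, then $\rho_k\le\rho_{k-1}$ and $r^{-2}\ge2$ imply $d^k\le n\epsilon^2$. Together with (2), this gives
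$$k\le K-1,\qquad \beta_j\le2\epsilon\ \text{ for }j\le\max\{k,1\},\qquad d/n\le\rho\le2\epsilon^2.\tag{8}$$

> **Algorithm 2: Moment ratio.**
> 1. Run Algorithm 1 and form $M_j=\frac1n\sum_{i\in S}F_j(z_i)$. If $k=0$, set $\hat\theta=M_1$ and go to step 4.
> 2. In case (i), let $v$ be a top unit eigenvector of $M_2$. In case (ii), let $(v,\mu)$ minimize
> $$\max\big\{\|E'[v^{(1)}]\|,\ \|E'[v^{(2)}]\|,\ \sqrt d\,\|E'[v^{(1)},v^{(2)}]\|\big\},\qquad E'=M_3-\mu v^{\otimes3},$$
> over $\mu\in[0,1]$ and unit vectors $v$ within distance $1/(8K)$ of $M_1/\|M_1\|$.
> 3. Set $\hat\theta=M_{k+1}[v^{(1)},\dots,v^{(k)}]\,\big/\,M_k[v^{(1)},\dots,v^{(k)}]$.
> 4. Return the projection of $\hat\theta$ onto the unit ball, or $0$ if some step is undefined.

Write $M_j=a\,\theta^{\otimes j}+E_j$, where $a=|\mathcal D_c|/n$. The next lemma says that each contraction with a new block of $u$ shrinks the error by $\sqrt d$. Its proof is in Appendix B.

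**Lemma 4.** *There is $\Lambda=\log^Cn$ such that the following hold with probability at least $1-n^{-4}$: the bounds (3), $a\ge1-2\epsilon$, $\|E_2\|_{\rm op}\le\Lambda\beta_1$, and*
$$\|E_j[u^{(l_1)},\dots,u^{(l_s)}]\|\le\Lambda\,d^{-s/2}\beta_j\tag{9}$$
*for all $1\le j\le K$, $0\le s\le j$ and distinct $l_1,\dots,l_s$.*

We work on this event. Choose $C_0$ so that $\Lambda\epsilon/r^2$ in case (i), or $\Lambda\epsilon/r$ in case (ii), is below a sufficiently small constant. In particular $a\ge1/2$.

If $k=0$, then $\|M_1-\theta\|\le2\epsilon+\Lambda\beta_1\lesssim\sqrt\rho$. Suppose now that $k\ge1$. We claim that
$$\|v-u\|\le\frac1{4K},\qquad \|E_j[v^{(1)},\dots,v^{(k)}]\|\le\delta:=2^k\Lambda d^{-k/2}\beta_{k+1}\quad(j=k,k+1).\tag{10}$$
The claim follows whenever $\|v-u\|\le d^{-1/2}$: expand each $v^{(l)}=u^{(l)}+(v-u)^{(l)}$ and apply (9) to the $2^k$ resulting terms.

**Case (i).** The sign of $v$ cancels in step 3, so assume $\langle u,v\rangle\ge0$. Put $\mu_0=a\|\theta\|^2\ge r^2/8$. Since $\|E_2\|_{\rm op}\le2\Lambda\epsilon\le\mu_0/4$, all eigenvalues of $M_2$ except the largest are at most $\mu_0/4$. Projecting the identity $(M_2-\mu_0I)u=E_2u$ onto $v^\perp$ gives
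$$\|v-u\|\le\frac{16\|E_2u\|}{r^2}\le\frac{16\Lambda}{r^2}\min\Big\{2\epsilon,\ \frac{K\beta_2}{\sqrt d}\Big\}.$$
The first bound gives $\|v-u\|\le1/(4K)$. If $k\ge2$, then $\beta_2\le2\epsilon$ by (8), and the second bound gives $\|v-u\|\le d^{-1/2}$. If $k=1$, the second bound gives, for $j=1,2$,
$$\|E_j[v^{(1)}]\|\le\Lambda d^{-1/2}\beta_2+2\Lambda\epsilon\|v-u\|\le2\Lambda d^{-1/2}\beta_2 .$$
So (10) holds in both situations.

**Case (ii).** Here $\beta_3\le2\epsilon$. Put $\mu_0=a\|\theta\|^3$ and $\gamma=2\Lambda\epsilon/\sqrt d$. Since $\|E_1\|\le2\Lambda\epsilon$ is a small multiple of $r$, the pair $(u,\mu_0)$ is feasible in step 2. By (9), its objective value is at most $\gamma$. The minimizer $(v,\mu)$ therefore has value at most $\gamma$, and $\|v-u\|\le1/(4K)$.

Contract the identity
$$\mu_0u^{\otimes3}-\mu v^{\otimes3}=E'-E_3$$
with $u^{(1)}$ and $v^{(2)}$. We have
$$\|E_3[u^{(1)},v^{(2)}]\|\le\|E_3[u^{(1)},u^{(2)}]\|+\|E_3[u^{(1)}]\|\,\|u-v\|\le\gamma\,(d^{-1/2}+\|u-v\|).$$
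The same bound holds for $E'$, with the roles of $u$ and $v$ exchanged. Projecting onto $v^\perp$ removes the term containing $\mu$. Since $\langle u,v^{(2)}\rangle\ge1/(4K)$ by (3), we obtain
$$cr^3\|u-v\|\le2\gamma\,(d^{-1/2}+\|u-v\|).$$
The hypothesis $m\le d^{3/2}$ means $r^2\sqrt d\ge1$, so $\gamma/r^3\le2\Lambda\epsilon/r\le c/4$. Hence $\|u-v\|\le d^{-1/2}$, and (10) holds.

**The ratio.** By (3) and (10),
$$b:=a\prod_{l\le k}\langle\theta,v^{(l)}\rangle\ge\frac12\Big(\frac r{8K}\Big)^k .$$
The numerator in step 3 is within $\delta$ of $b\theta$, and the denominator is within $\delta$ of $b$. Since $d^{-k/2}\beta_{k+1}\le2r^k\sqrt\rho$, we have $\delta/b\le C\Lambda\sqrt\rho$. This is at most $1/2$ by (8). Therefore
$$\|\hat\theta-\theta\|\le4\delta/b\lesssim\sqrt\rho .$$

For every $k$, the final projection does not increase the error, as $\|\theta\|\le1$. By Cauchy–Schwarz, the complement of the event in Lemma 4 contributes at most $Cn^{-2}\le\rho$ to the risk. Thus $\mathcal R\le\mathcal R_{\rm est}\lesssim\rho$. ∎

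## 5 Consequences for Mean Estimation and Regression

Both examples of [1], in their isotropic form, can be written as $y=X\theta+\xi$ with standard Gaussian noise $\xi$.

* In **mean estimation**, $X=I_d$ and $z=y$.
* In **linear regression**, $X=x^\top$ with $x\sim\mathcal N(0,I_d)$, and $z=(x,y)$. Outliers may corrupt both $x$ and $y$.

A nonzero prior mean $\theta_0$ is removed by replacing $y$ with $y-X\theta_0$. The proofs for this section are in Appendix C.

### 5.1 Matching bounds

**Corollary 5.** *Both models satisfy Assumptions 1 and 2 with $r_0=1/10$ and $\kappa=\kappa(K)$, and in both $\mathcal V\le Cd/n$. There is a constant $C_1$ with the following property. If $m\ge d\log^{C_1}n$, $\ \epsilon^2\ge(d/n)\log^{C_1}n$, and (i) or (ii) holds, then*
$$\rho\ \lesssim\ \mathcal R\ \lesssim\ \rho .$$

**Remark.** Take $m=d^{3/2}$, $\epsilon=d^{-2/3}$ and $n=d^{k+1}/\epsilon^2$ with $k\ge1$. The guarantee of Rob-ULA is $\tilde O(\epsilon)$, and the frequentist minimax rate is $\epsilon^2$. The optimal error here is $\epsilon\sqrt{d/n}$, up to logarithms. It lies a factor $d^{k/2}$ below the frequentist rate and the same factor above the parametric rate $d/n$.

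### 5.2 Breakdown at $\epsilon\approx\sqrt{d/m}$

With slightly more contamination than case (ii) allows, the adversary can imitate a second draw from the prior.

**Proposition 6.** *In both models, if $\epsilon\ge1000\,r\log n$, then $r^2/3-\mathcal V\le\mathcal R\le r^2$.*

**Remark.** Suppose $d\log^{C_1}n\le m\le d^{3/2}$ and $n\ge d^3/\epsilon^2$. The two results then determine $\mathcal R$ up to logarithms for every $\epsilon$, apart from a polylogarithmic window around $r$. Across this window the risk jumps from $\rho$ to the order of the prior variance.

## 6 Conclusions

When the adversary knows only the prior, the error in recovering the clean posterior is governed by the strength of that prior, with transitions at $m\approx d$, $m\approx d^2$ and $m\approx d/\epsilon^2$. The improvement over the classical rate relies on $Q$ being independent of $\theta$. Without that, the lower bounds of [3, 4] apply.

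Three questions remain open.

1. We do not know how to implement Algorithm 1, or step 2 of Algorithm 2 in case (ii), in polynomial time. Our upper bound is information-theoretic.
2. For $r^2\ll\epsilon\ll r$ outside case (ii), the lower bound holds but we have not matched it.
3. Our constants depend on $K$, so the limit $n\to\infty$ at fixed $d$ is not covered.

## A Proof of Lemma 2

### A.1 Coupling the two runs

By Assumption 1 and Markov's inequality, $P_\theta(\tau)\le n^{-10}$ for $\nu$-almost every test. By (F3), step 1 deletes a clean point with probability at most $Kn^{-9}$.

In the run on the outliers alone, let $\tau_1,\dots,\tau_{4n}$ be the tests, and let $O_{t-1}$ be the current set before round $t$. Define
$$Y_t=\frac{\Gamma(O_{t-1}\cup\mathcal D_c)}{\Gamma(O_{t-1})}\ge1,\qquad w=\prod_{t=1}^{4n}\frac{\mathbf 1\{c_{\mathcal D_c}(\tau_t)=0\}}{Y_t}\in[0,1].$$

Fix data for which step 1 deletes no clean point. On test sequences that delete no clean point, the law of the full run has density $w$ with respect to the law of the outlier run. We can therefore couple the runs so that, with probability $\mathbb E[w\mid\text{data}]$, they use the same tests and delete no clean point. In that event $S=\mathcal D_c\cup O$.

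The tests $\tau_t$ are independent of the clean data. Also, $Y_t$ is the conditional expectation of $e^{c_{\mathcal D_c}(\tau_t)}$ given the data and the earlier tests. Averaging over the clean data first,
$$\mathbb P(c_{\mathcal D_c}(\tau_t)>0)\le n^{-9},\qquad \mathbb EY_t\le(1+2n^{-10})^n\le1+3n^{-9}.$$
Since $1-w\le\sum_t\big(\mathbf 1\{c_{\mathcal D_c}(\tau_t)>0\}+Y_t-1\big)$, we get $\mathbb E(1-w)\le16n^{-8}$.

### A.2 The state at termination

Round $t$ deletes nothing with conditional probability at most $1/\Gamma(O_{t-1})$, and $\Gamma(O_t)$ is nonincreasing in $t$. At least $3n$ rounds delete nothing. A union bound over the set of such rounds gives
$$\mathbb P(\Gamma(O)>4)\le2^{4n}4^{-3n}=4^{-n}.$$
Assume from now on that $\Gamma(O)\le4$. By the Donsker–Varadhan inequality, every law $\nu'$ on tests satisfies
$$\int c_O\,d\nu'\le\mathrm{KL}(\nu'\|\nu)+\log4.\tag{11}$$

### A.3 The Frobenius bound

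Fix a unit tensor $A$ of order $j$. Let $n(t)$ count the $i\in O$ with $|\langle A,F_j(z_i)\rangle|\ge t$. By step 1, $n(t)=0$ for $t>\lambda d^{j/2}$.

For $3\lambda\le t\le\lambda d^{j/2}$, put $s=3\lambda/t\le1$. Let $\nu'$ use tests of type $j$ with $G+sA$ in place of $G$. Then $\mathrm{KL}(\nu'\|\nu)\le s^2d^j/2+\log(K+1)$.

Consider a point counted by $n(t)$. By Markov's inequality and symmetry, with probability at least $3/8$ we have both $\|G\|\le2$ and $\langle G,F_j(z_i)\rangle\langle A,F_j(z_i)\rangle\ge0$. In that event
$$|\langle G+sA,F_j(z_i)\rangle|\ge3\lambda\ge\lambda\|G+sA\|,$$
so the point lies in the test. Since $s^2d^j\ge9$, inequality (11) gives $n(t)\le C\lambda^2d^j/t^2$. Consequently,
$$\sum_{i\in O}|\langle A,F_j(z_i)\rangle|\le3\lambda|\mathcal D_a|+\int_0^\infty\min\Big\{n,\frac{C\lambda^2d^j}{t^2}\Big\}dt\le3\lambda|\mathcal D_a|+C\lambda\sqrt{nd^j}.$$
Taking the supremum over $A$ proves the first bound.

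### A.4 The operator bound

Fix a unit vector $v$ and put $\phi_i(g)=g^\top F_2(z_i)g$. Now let $n(t)$ count the $i\in O$ with $|\phi_i(v)|\ge t$. It vanishes for $t>\lambda d$.

For $18\lambda\le t\le\lambda d$, put $s=\sqrt{18\lambda/t}\le1$. Let $\nu'$ use tests of type $0$ with $g+\omega sv$ in place of $g$, where $\omega$ is uniform on $\{-1,0,1\}$. By convexity, $\mathrm{KL}(\nu'\|\nu)\le s^2d/2+\log(K+1)$.

For a counted point, the identity
$$\phi_i(g+sv)+\phi_i(g-sv)-2\phi_i(g)=2s^2\phi_i(v)$$
shows that $|\phi_i(g+\omega sv)|\ge9\lambda$ for at least one $\omega$. If also $\|g\|\le2$, the point lies in the test. This happens with probability at least $1/4$.

Since $s^2d\ge18$, inequality (11) gives $n(t)\le C\lambda d/t$. Integrating,
$$\sum_{i\in O}|\phi_i(v)|\le18\lambda|\mathcal D_a|+C\lambda d\log d .$$
Taking the supremum over $v$ proves the second bound. The total failure probability is at most $Kn^{-9}+16n^{-8}+4^{-n}\le n^{-7}$. ∎

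## B Proof of Lemma 4

Since $\epsilon n\ge d$, Chernoff's bound gives $|\mathcal D_a|\le2\epsilon n$ with probability at least $1-e^{-d/3}$. Use the coupling of Lemma 2 when $\|\theta\|\le r_0$, and any coupling otherwise. On the event of that lemma, $E_j=B_j+Z_j$, where
$$B_j=\frac1n\sum_{i\in O}F_j(z_i),\qquad Z_j=\frac1n\sum_{i\in\mathcal D_c}\big(F_j(z_i)-\theta^{\otimes j}\big).$$
Moreover $\|B_j\|\lesssim\beta_j$ and $\|B_2\|_{\rm op}\lesssim\beta_1$. We bound the remaining failure probabilities without conditioning on that event, and intersect the events at the end.

**Outliers.** The tensor $B_j$ is independent of $\theta$, and distinct blocks of $\theta$ are independent. Hence
$$\mathbb E\big[\|B_j[\theta^{(l_1)},\dots,\theta^{(l_s)}]\|^2\ \big|\ B_j\big]\le m^{-s}\|B_j\|^2 .$$
Each entry of this contraction is a Gaussian polynomial of degree $s$. By (F1) and (F3), its norm is $\lesssim m^{-s/2}\|B_j\|$ with probability at least $1-n^{-10}$. On the event (3), dividing by $\|\theta\|^s\ge(r/2)^s$ gives the bound (9) for $B_j$.

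**Clean data.** Condition on $\mathcal D_c$ and on $\theta$ with $\|\theta\|\le r_0$. By Assumption 1 and (F2), each of the $d^{j-s}$ entries of $Z_j[u^{(l_1)},\dots,u^{(l_s)}]$ has $L^q$ norm at most $4q^{\kappa+1/2}/\sqrt n$. By (F3), this contraction has norm $\lesssim\sqrt{d^{j-s}/n}$ with probability at least $1-n^{-10}$. This is the bound (9) for $Z_j$.

For the operator norm, replace $F_2$ by $F_2\mathbf 1\{\|F_2\|\le\lambda d\}$. With probability at least $1-n^{-9}$ this changes no clean term, and by Cauchy–Schwarz it changes the mean by at most $Cdn^{-5}$. For a unit vector $v$,
$$\mathbb E_\theta\|F_2v\|^2=\sum_l\mathbb E_\theta\langle e_l\otimes v,F_2\rangle^2\le Cd .$$
So (F4) applies with $R=2\lambda d$ and variance parameter $Cnd$. It gives $\|Z_2\|_{\rm op}\lesssim\sqrt{d/n}$ with probability at least $1-2n^{-9}$.

A union bound over these events, whose number depends only on $K$, completes the proof. ∎

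## C Proofs for Mean Estimation and Regression

### C.1 Proof of Corollary 5

Let $H_j(y)=\nabla_t^j\,e^{\langle t,y\rangle-\|t\|^2/2}\big|_{t=0}$ be the Hermite tensor. For a standard Gaussian vector $\xi$ we have the standard relations
$$\mathbb EH_j(\mu+\xi)=\mu^{\otimes j},\qquad \mathbb E\langle A,H_j(\xi)\rangle^2\le j!\|A\|^2,\qquad \mathbb E[H_j(\xi)\langle\xi,\theta\rangle^j]=j!\,\theta^{\otimes j}.\tag{12}$$
In both models $L_\theta=\exp(\langle y,X\theta\rangle-\|X\theta\|^2/2)$. For $\|\theta\|\le1/10$ and $-2\le p\le8$,
$$\mathbb E_0L_\theta^p=\mathbb E\exp\big(p(p-1)\|X\theta\|^2/2\big)\le2.\tag{13}$$

**Assumption 1.** Take $F_j=H_j(y)$ for the mean, and $F_j=H_j(y)H_j(x)/j!$ for regression. By (12), $\mathbb E_\theta F_j=\theta^{\otimes j}$.

Under $P_0$, the variable $Y=\langle A,F_j\rangle$ is a Gaussian polynomial of degree at most $2j$ with $\mathbb E_0Y^2\le j!\|A\|^2$. By (13), $\mathbb E_\theta|Y|^q\le(2\,\mathbb E_0|Y|^{2q})^{1/2}$. Now apply (F1).

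**Assumption 2.** The score $\langle\xi,Xe_i\rangle$ has mean zero and variance one, and (13) bounds $\|L_\theta^{-1}\|_2$. Next,
$$\nabla^jL_\theta[v_1,\dots,v_j]=L_\theta Y,\qquad Y=H_j(y-X\theta)[Xv_1,\dots,Xv_j].$$
Under $P_\theta$, the variable $Y$ is a centred Gaussian polynomial of degree at most $2j$, with $\mathbb E_\theta Y^2\le j!\,\mathbb E\prod_l\|Xv_l\|^2\le C$. By (13) and (F1),
$$\mathbb E_0(L_\theta Y)^4\le(\mathbb E_0L_\theta^7)^{1/2}(\mathbb E_\theta Y^8)^{1/2}\le C .$$
Taking $\theta=0$ and coordinate vectors $v_l$ shows that every entry of $\nabla^jL_0$ is centred, with $L^q$ norm at most $Cq^j$. Minkowski's inequality gives the last condition.

**The rate.** The posterior mean is the best estimator of $\theta$ from the clean data. Compare it with the clean average of $F_1$, projected onto the unit ball. When $\|\theta\|\le r_0$ and $|\mathcal D_c|\ge n/4$, this has mean squared error at most $Cd/n$. The remaining event has probability at most $e^{-cd}$. Hence $\mathcal V\le Cd/n$.

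The hypotheses give
$$\rho\ge\min\{\epsilon^2,\ m/n\}\ge(d/n)\log^{C_1}n,\qquad \rho\le2\epsilon^2\le r^2 .$$
For $C_1$ large, $\mathcal V$ is at most half the lower bound in Theorem 3(a), so $\mathcal R\gtrsim\rho$. The upper bound is Theorem 3(b). ∎

### C.2 Proof of Proposition 6

The estimator $\hat\theta=0$ gives the upper bound. For the lower bound, take $\psi$ as in the proof of Theorem 3(a), and put
$$U_t=\frac{1-\epsilon}\epsilon(L_t-1),\qquad q_t=1+\psi(U_t)-\mathbb E_0\psi(U_t).$$
The adversary draws $t\sim\pi$ independently of $\theta$ and uses the distribution $Q_t$ with $P_0$-density $q_t$.

Suppose $\|t\|\le2r$. With $P_0$-probability at least $1-4n^{-10}$,
$$\|Xt\|\le\|t\|\sqrt{20\log n},\qquad |\langle y,Xt\rangle|\le\|Xt\|\sqrt{20\log n}.$$
In that event $|\log L_t|\le60\,r\log n\le\epsilon/16$, so $|U_t|\le1/8$. Also $\mathbb E_0U_t=0$, and $\|L_t-1\|_2\le1$ by (13). Therefore
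$$\epsilon\,\|q_t-1-U_t\|_1\le2\,\mathbb E_0\big[|L_t-1|\,\mathbf 1\{|U_t|>1/8\}\big]\le4n^{-5}.$$

The density $(1-\epsilon)L_\theta+\epsilon q_t$ of one observation is thus within $4n^{-5}$ in $L^1(P_0)$ of
$$(1-\epsilon)(L_\theta+L_t)+2\epsilon-1,$$
which is symmetric in $\theta$ and $t$. So if $\|\theta\|,\|t\|\le2r$, the laws of the sample under $(\theta,Q_t)$ and $(t,Q_\theta)$ are within $4n^{-4}$ in total variation.

Finally, $\theta$ and $t$ are exchangeable, and $\|\hat\theta-\theta\|^2+\|\hat\theta-t\|^2\ge\|\theta-t\|^2/2$. Hence
$$\mathcal R_{\rm est}\ge\frac{1-4n^{-4}}4\;\mathbb E\big[\|\theta-t\|^2\,\mathbf 1\{\|\theta\|,\|t\|\le2r\}\big]\ge\frac{r^2}3$$
for large $d$. Lemma 1 completes the proof. ∎
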